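\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\HF}{\mathrm{HF}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EA}[1]{\exists^*\forall^{#1}}
\newcommand{\E}{\mathrel{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pos}{\operatorname{pos}}

\title{A decidable fragment of hereditarily finite set theory with three
universal quantifiers and some undecidable extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that truth in the hereditarily finite sets is decidable for
$\exists^*\forall\forall\forall$-sentences built from membership and equality.
This extends the theorem of Bell\`e and Parlamento on two universal quantifiers.
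The proof shows that every true sentence has a finite model whose membership
relation is definable in a graph of computably bounded path-width.
The number three is exact. With four universal quantifiers truth is undecidable,
both in the hereditarily finite sets and in the cumulative hierarchy; the latter
contradicts a published decidability theorem for the set-theoretic
Bernays--Sch\"onfinkel--Ramsey class. When nesting of quantifiers is allowed in
Cantone and Longo's language with maps, hereditarily finite satisfiability is
decidable with two quantified variables per prefix and undecidable with three.
The case of three universal quantifiers over the full cumulative hierarchy is
left open.
\end{abstract}

\section{Introduction}

Much of the expressive power of set theory comes from two axioms that concern
membership alone. Extensionality supplies an element separating any two sets,
and regularity ensures that descending chains of elements end. As a result, even
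a purely universal formula can force the existence of many sets that it does not
name. A decision procedure for such formulae has to control these sets.

Decision procedures for sublanguages of set theory are the subject of
\emph{Computable Set Theory} (see \cite{COP01}), which began with the
unquantified language \textsf{MLS} \cite{FOS80}. Restricted universal quantifiers
were treated in \cite{BFOS81}, on condition that they are not \emph{nested}, that
is, that no quantified variable serves as the range of another quantifier.
Cantone and Longo \cite{CL12} added map variables and quantifiers over ordered
pairs. Their language $\forall^\pi_{0,2}$ is decidable, and is
\textsc{NP}-complete for each fixed bound on the length of quantifier prefixes.
They proposed the effect of nesting as a topic for further study.

Without maps, nested formulae belong to the set-theoretic
\emph{Bernays--Sch\"onfinkel--Ramsey class} of sentences
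\[
\exists c_1\cdots\exists c_k\,\forall y_1\cdots\forall y_n\;\psi ,
\]
where $\psi$ is a Boolean combination of atoms $u\in v$ and $u=v$. We write
$\EA{n}$ for the subclass with $n$ fixed and $k$ arbitrary. Truth can be asked in
the cumulative hierarchy $\V$ or in the hereditarily finite sets $\HF$, and the
two questions differ \cite{PP88}. The case $n=1$ is treated in \cite{OPP96}.
Bell\`e and Parlamento proved decidability for $n=2$, in $\V$ \cite{BP06} and in
$\HF$ \cite{BP08}. Omodeo and Policriti published proofs that the whole class is
semi-decidable \cite{OP10} and decidable \cite{OP12} over $\V$. The earlier
undecidability results known to us use quantifier alternation or further
set-theoretic constructs (cf.\ \cite{PP93,CL12}).

In this paper we determine where decidability over $\HF$ ends:
\begin{quote}
\emph{truth of $\EA{n}$-sentences in $\HF$ is decidable if and only if
$n\le 3$.}
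\end{quote}
The main result is the decision procedure for $n=3$ (Theorem~\ref{MAIN}). The
matching undecidability result (Theorem~\ref{FOUR}) holds in $\V$ as well, so it
is incompatible with the theorem stated in \cite{OP12}. We have not located the
faulty step in that paper. Our reduction is short and explicit, and nothing below
depends on \cite{OP10} or \cite{OP12}. We also find the corresponding boundary
for the nested version of $\forall^\pi_{0,2}$, which lies one variable lower.
Table~\ref{RESULTS} summarizes the results.

The decision procedure starts from an argument of Bondy \cite{Bon72}, which
arranges the elements of a minimal model in a forest. The edges of this forest
are labelled by the elements themselves, and the labelling can be complicated
enough to record a computation. We show that three variables cannot enforce such
a labelling. Three operations simplify it without creating any new configuration
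of three elements, and when none of them applies the forest and its labelling
together have bounded path-width.

Section~\ref{PREL} collects the tools we need, and Section~\ref{LANG} defines the
languages. Section~\ref{DEC} gives the decision procedures and
Section~\ref{UNDEC} the undecidability proofs. Open problems are discussed in
Section~\ref{CONC}.

\begin{table}[h]
\centering
\begin{tabular}{|c|l|l|}
\hline
Variables per prefix & Without maps & With maps\\
\hline
$\le 2$ & decidable \cite{BP08} & decidable (Theorem~\ref{TWO})\\
$3$ & decidable (Theorem~\ref{MAIN}) & undecidable (Theorem~\ref{MAPS})\\
$\ge 4$ & undecidable (Theorem~\ref{FOUR}) & undecidable\\
\hline
\end{tabular}
\caption{Satisfiability in $\HF$ of formulae with nested quantifiers.}
\label{RESULTS}
\end{table}

\section{Preliminaries}\label{PREL}

As usual, $\HF$ is the level $\V_\omega$ of the cumulative hierarchy. A
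\emph{membership graph} is a nonempty finite set $X$ with an acyclic relation
$\in$ that is \emph{extensional}: distinct vertices have distinct sets of members.
By the Mostowski collapse, these are the nonempty finite transitive sets, up to
isomorphism. We therefore use set notation and ranks for their vertices. We write
$u\triangle v$ for symmetric difference, and call $y\cap U$ the \emph{trace} of
$y$ on $U$.

Let $C$ be a nonempty subset of $X$. We call $X$ \emph{irredundant over $C$} if
deleting any one vertex outside $C$ destroys extensionality. Every membership
graph containing $C$ has an induced membership subgraph that is irredundant over
$C$. The next lemma uses the argument of Bondy's theorem \cite{Bon72}; related
uses in set theory appear in \cite{PPR97}.

\begin{lemma}\label{BONDY}
Let $X$ be irredundant over $C$, where $|C|=k$.
\begin{enumerate}[label=(\alph*)]
\item There is a forest with vertex set $X$ and $k$ components whose edges are
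labelled bijectively by $X\setminus C$, such that for $u,v$ in one component,
$u\triangle v$ is the set of labels on the path from $u$ to $v$.
\item If $U\subseteq X$ and $X\setminus U$ is transitive, then the elements of
$U$ have at least $|U|-k$ distinct nonempty traces on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $x\notin C$, irredundancy gives $u,v$ with $u\triangle v=\{x\}$. Join
them by an edge labelled $x$. Crossing an edge changes the membership of its
label and of nothing else. As labels are not repeated, there is no cycle. There
are $|X|-k$ edges, and (a) follows.

For (b), form a graph on $\{y\cap U:y\in X\}$ by joining, for each
$x\in U\setminus C$, the traces of the two ends of the edge labelled $x$. It is a
forest for the same reason, so it has at least $|U|-k+1$ vertices. At most one is
the empty trace, and only elements of $U$ have nonempty traces.
\end{proof}

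We shall bound path-width in the following standard way. Suppose that the vertices
of a graph are listed as $v_1,\dots,v_m$, and that each initial segment has at most
$w$ vertices with a neighbour outside it. Then the path-width, and hence the
tree-width, is at most $w$: take as the $i$-th bag $v_i$ and those earlier vertices
that have a neighbour among $v_i,\dots,v_m$.

We use Ramsey's theorem \cite{Ram30} and the following theorem of Courcelle
\cite{Cou90,CE12}: \emph{there is an algorithm that, given $w$ and a monadic
second-order sentence about two binary relations, decides whether the sentence
has a finite model whose underlying undirected graph has tree-width at most $w$.}

\section{The languages $\EA{n}$ and nested $\forall^\pi_{0,2}$}\label{LANG}

The class $\EA{n}$ was defined in the introduction. Its quantifiers need not be
restricted, and we may assume that $k\ge1$.

A \emph{nested formula} is a Boolean combination of formulae
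\begin{equation}\label{PRENEX}
(\forall x_1\in z_1)\cdots(\forall x_h\in z_h)
(\forall[x_{h+1},y_{h+1}]\in f_{h+1})\cdots(\forall[x_m,y_m]\in f_m)\,\delta ,
\end{equation}
where $\delta$ is a Boolean combination of atoms $x\in y$, $x=y$, $[x,y]\in f$ and
$f=g$. Here $f,g$ are map variables and the other variables are set variables. In
contrast with $\forall^\pi_{0,2}$, a variable $z_i$ may be one of
$x_1,\dots,x_{i-1}$. The \emph{width} of a nested formula is the largest number of
variables bound in one prefix, a pair quantifier counting twice. The formula is
\emph{$\HF$-satisfiable} if it holds when the set variables are given suitable
values in $\HF$ and the map variables suitable finite sets of ordered pairs of
elements of $\HF$.

By passing to disjunctive normal form, and naming the witnesses of negated
formulae (\ref{PRENEX}) by fresh variables, we may restrict attention to
conjunctions of formulae (\ref{PRENEX}). The conjuncts can share their bound
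variables. Thus $\HF$-satisfiability of map-free nested formulae of width $n$
reduces to truth of $\EA{n}$-sentences in $\HF$.

The following lemma reduces the latter problem to one about membership graphs.

\begin{lemma}\label{REL}
From a quantifier-free $\psi(\bar c,y_1,\dots,y_n)$ in $\in$ and $=$, one can
compute a quantifier-free $\psi'$ in the same variables such that, for every
nonempty finite transitive set $T$ and all $\bar c$ in $T$,
\[
\HF\models\forall\bar y\,\psi(\bar c,\bar y)\iff
T\models\forall\bar y\,\psi'(\bar c,\bar y).
\]
The same holds with $\HF$ replaced by $\V$, or by any model of ZF without the axiom
of infinity.
\end{lemma}
\begin{proof}
A \emph{top extension} of a finite acyclic digraph $A$ is a finite acyclic digraph
that contains $A$ as an induced subgraph and in which no new vertex is a member of
an old one. If $A\subseteq T$, every top extension embeds into $\HF$ over $A$.
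Indeed, give the new vertices distinct tags, all of one finite rank greater than
$\rank T$. Then recursively send each new vertex to the set consisting of its tag
and the images of its members.

Let $\psi'$ say the following. For every $J\subseteq\{1,\dots,n\}$ and every top
extension, by at most $n$ vertices, of the digraph induced by $\bar c$ and
$(y_j)_{j\in J}$, the formula $\psi$ holds whenever the $y_j$ with $j\notin J$ are
replaced by new vertices. This condition depends computably on the atomic type of
$(\bar c,\bar y)$, so it is expressed by a quantifier-free formula.

The embedding gives the implication from left to right. For the converse, given
$\bar y$, take $J=\{j:y_j\in T\}$. Since $T$ is transitive, the remaining $y_j$
form a top extension. We have used only that the universe has no finite membership
cycle and contains $\HF$ as a transitive part, which gives the last assertion.
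\end{proof}

In particular, an $\EA{n}$-sentence is true in $\HF$ exactly when it is true in $\V$
with hereditarily finite witnesses.

\section{A decision procedure for $\EA{3}$ over $\HF$}\label{DEC}

\subsection{Forest systems}

\begin{definition}
A \emph{forest system} is a finite coloured set $X$ with a partial order
$\sqsubseteq$ and a partial injection $s$ from $X$ to $X$. Elements outside the
range of $s$ are \emph{heads}, and elements outside its domain are \emph{tails}.
We require that
\begin{enumerate}[label=(F\arabic*)]
\item the \emph{ancestors} $x\sqsubseteq y$ of any element $y$ are linearly ordered;
\item each head is incomparable with every other element;
\item the relation $E$ defined by
\[
x\E y\iff s(y)\text{ is defined and }x\sqsubseteq s(y)
\]
is acyclic.
\end{enumerate}
\end{definition}

Since $s(y)\E y$, the map $s$ has no cycle. It therefore divides $X$ into
\emph{threads} $y,s(y),s^2(y),\dots$, each leading from a head to a tail. The set
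$E(y)=\{x:x\E y\}$ is a $\sqsubseteq$-chain, is closed under ancestors, and contains
no head. Distinct elements have distinct sets $E(y)$ unless both are tails.

\begin{lemma}\label{NORMAL}
Let $X$ be a membership graph irredundant over $C$, with $|C|\le k$. There are a
forest system on $X$ with at most $2k^2$ threads, in which the elements of $C$ are
heads, and a map $\rho$ from $X$ to the tails which fixes each tail, such that
\begin{enumerate}[label=(\roman*)]
\item each $y\in X$ is the disjoint union of $\rho(y)$ and $E(y)$;
\item the symmetric difference of any two distinct tails contains a head.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the forest of Lemma~\ref{BONDY}(a), and root each component at a vertex of
least rank. Call a label \emph{negative} if it is a member of the root of the
component containing its edge.

Each component has at most $k$ negative labels. To see this, let $a$ be its root
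and put $U=\{y:\rank y\ge\rank a\}$. The component lies in $U$, while its negative
labels do not. Hence the ends of an edge with a negative label have the same trace
on $U$. If there are $m$ such edges then, since they form a forest, the elements of
$U$ have at most $|U|-m$ traces. Lemma~\ref{BONDY}(b) gives $m\le k$.

Next, for distinct components $A$ and $B$ there is a set of at most two elements
that meets $y\triangle y'$ for all $y\in A$ and $y'\in B$. An element that does not
label an edge of $B$ belongs to all vertices of $B$ or to none. So for each label
$x$ of $A$, the vertices of $A$ that agree with those of $B$ about $x$ form a
subtree $A_x$, namely one side of the edge labelled $x$. If two such subtrees are
disjoint, their two labels suffice. Otherwise, by the Helly property of subtrees
of a tree, some $y\in A$ lies in every $A_x$. Symmetrically, we may assume that some
$y'\in B$ agrees with the vertices of $A$ about every label of $B$. An element of
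$y\triangle y'$ is then a label of neither component, and it suffices by itself.

Let $H$ consist of $C$, the negative labels, and these separating elements. Then
$|H|\le k+k^2+k(k-1)=2k^2$. Delete the edges with labels in $H$, and root each new
component at its vertex nearest to the old root. Let $\rho(y)$ be the root of the
new component of $y$. For $y\ne\rho(y)$, let $s(y)$ be the first label on the path
from $y$ to $\rho(y)$. Thus $s$ maps the non-roots bijectively onto $X\setminus H$.
Put $s(y)\sqsubseteq s(y')$ when $y$ lies on the path from $\rho(y')$ to $y'$, and
leave the elements of $H$ isolated.

Now $E(y)$ is the set of labels between $\rho(y)$ and $y$. None is negative, so
each is added as the path moves away from the root. This gives (i), and (F3)
follows. For (ii), two tails in one old component are joined by a path containing a
deleted edge. Two tails in different old components differ on a separating element.
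\end{proof}

A \emph{pattern} of a forest system is the isomorphism type of a coloured induced
subgraph of $(X,E)$ with at most three vertices. A \emph{reduct} is a forest system
on a subset of $X$, with the inherited colours and the same heads and tails, all
of whose patterns occur in the original system. Its order and its map $s$ need not
be restrictions of the original ones. A reduct of a reduct is again a reduct.

Suppose that $X\models\forall y_1y_2y_3\,\psi'(\bar c,\bar y)$ and that $X$ is
irredundant over $\{c_1,\dots,c_k\}$. In the system given by Lemma~\ref{NORMAL}, let
the colour of $x$ record
\begin{itemize}
\item the atomic type of $x$ over $\bar c$;
\item the tail $\rho(x)$, and the set of tails having $x$ as a member;
\item the number $\zeta(x)$ of tails whose rank is at most $\rank x$.
\end{itemize}
With $r=2k^2$, there are at most $8^k\,r\,2^r(r+1)$ colours.

\begin{lemma}\label{REDUCT}
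Let $X'$, with relation $E'$, be a reduct of this coloured system. For $x,y\in X'$
put $x\in'y$ if $x\mathrel{E'}y$ or $x\in\rho(y)$. Then $(X',\in')$ is a membership
graph satisfying $\forall y_1y_2y_3\,\psi'(\bar c,\bar y)$.
\end{lemma}
\begin{proof}
Whether $x\in\rho(y)$ holds is determined by the colours of $x$ and $y$. If
$x\mathrel{E'}y$, some pair with the same colours belongs to $E$. Hence
$x\notin\rho(y)$ and $\zeta(x)\le\zeta(y)$. If instead $x\in\rho(y)$, then
$\rank x<\rank\rho(y)\le\rank y$, so $\zeta(x)<\zeta(y)$. A cycle of $\in'$ would
therefore be a cycle of $E'$, and there is none.

Let $y\ne y'$. If $\rho(y)\ne\rho(y')$, then a head separates $y$ from $y'$, by
Lemma~\ref{NORMAL}(ii). Otherwise $y$ and $y'$ are not both tails, so
$E'(y)\ne E'(y')$, and both these sets are disjoint from $\rho(y)$. Thus $\in'$ is
extensional.

Finally, every set of at most three vertices of $(X',\in')$ is isomorphic, with its
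colours, to a set of vertices of $(X,\in)$. Each $c_i$ lies in $X'$ and is the only
vertex of its colour. Considering the sets $\{x,c_i\}$, we see that colours still
give the correct atomic types over $\bar c$. So every triple in $X'$ has the same
atomic type over $\bar c$ as some triple in $X$.
\end{proof}

\subsection{Minimal systems}

A forest system is \emph{minimal} if no reduct has a smaller number $|E|$ of pairs.
Every system has a minimal reduct. In this subsection we fix a minimal system with
at most $r$ threads and at most $q$ colours. The word \emph{bounded} means bounded by
a computable function of $r$ and $q$.

Since $x\sqsubset x'\E y$ implies $x\E y$, the union of $E$ and $\sqsubset$ is
acyclic. Fix a linear order $<$ extending both. A \emph{cut} $(L,U)$ splits $X$ into
an initial segment $L$ and a final segment $U$ of this order. As $E(y)$ is a chain
closed under ancestors,
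\begin{equation}\label{SHADOW}
x\in E(y)\cap U\quad\Longrightarrow\quad E(y)\cap L=\{a\in L:a\sqsubset x\}.
\end{equation}

The \emph{cone} of $e$ is $S(e)=\{x:e\sqsubseteq x\}$. We call $e$ a \emph{leaf} if
$S(e)=\{e\}$, and \emph{inner} otherwise. A leaf belongs to $E(y)$ only when it equals
$s(y)$. The \emph{parent} of an element is its greatest proper ancestor, if it has one.

The first operation detaches part of a cone. It limits the branching of the forest
at a cut.

\begin{lemma}\label{DETACH}
Let $(L,U)$ be a cut. Let $\mathcal A$ be a $\sqsubseteq$-antichain of inner elements
$e$ such that all proper ancestors of $e$ lie in $L$ and $S(e)$ meets $U$. Then
$|\mathcal A|$ is bounded.
\end{lemma}
\begin{proof}
By induction on $j\le q$ we find a bound $N_j$ for the case in which the proper
ancestors of each $e\in\mathcal A$ have at most $j$ colours. Put $N_{-1}=0$.

The cones of the elements of $\mathcal A$ are disjoint. Each thread has at most one
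element $y\in U$ with $s(y)\in L$. Discard the at most $r$ elements of $\mathcal A$
whose cones contain such an $s(y)$.

\medskip\noindent\emph{The operation.}
Fix a remaining $e$ and write $S=S(e)$. Choose an element of $S\cap U$, and let
$R=\{x_1,\dots,x_m\}$ be the maximal stretch of its thread that contains it and stays
in $S$. Since $S$ contains no head, there is $x_0\notin S$ with $s(x_0)=x_1$. Thus
$s(x_i)=x_{i+1}$ for $0\le i<m$. By the discarding step, all of $x_0,\dots,x_m$ lie
in $U$.

We have $R\ne S$. Otherwise $m\ge2$, and $e=x_m$ because $e\E x_i$ for $i<m$. Deleting
$x_1,\dots,x_{m-1}$ and setting $s(x_0)=e$ would give a system whose digraph is an
induced subgraph of $(X,E)$. This would be a reduct with fewer pairs.

Now change $\sqsubseteq$ by making the elements of $R$ incomparable with those of
$S\setminus R$. The result is a forest system with the same heads and tails. The sets
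\[
P_1=R\cup s^{-1}(R),\qquad P_2=(S\setminus R)\cup s^{-1}(S\setminus R)
\]
are disjoint, by maximality of the stretch. No pair is added to $E$. A pair $b\E c$ is
\emph{lost} exactly when $b\in S$ and one of $b,c$ lies in $P_1$ and the other in $P_2$.
Every lost pair satisfies
\begin{equation}\label{LOST}
b\in S,\qquad s(c)\in S,\qquad c\in U,
\end{equation}
the last because $P_1\subseteq U$ and $b<c$. At least one pair $(e,c)$ is lost: take
$s(c)$ in whichever of $R$ and $S\setminus R$ omits $e$.

By minimality, the new system has a pattern that does not occur in the old one.
Enlarging it if necessary, we obtain three distinct elements $a,b,c$ with such a
pattern, where $(b,c)$ is lost. We can name them so that one of the following holds.
\begin{itemize}
\item[($\alpha$)] $a\E b$, $a\E c$ and $a\sqsubset e$.
\item[($\beta$)] $b$ is isolated in the new triple, and no pair between $a$ and $c$ is lost.
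\item[($\gamma$)] $c$ is isolated in the new triple, and no pair between $a$ and $b$ is lost.
\end{itemize}
Indeed, as there are only two parts, at most two pairs of the triple are lost. If two
are lost, their common vertex becomes isolated, giving ($\beta$) or ($\gamma$). Suppose
that only $(b,c)$ is lost and that neither $b$ nor $c$ becomes isolated. Then the old
triple is a triangle $u\E v\E w$, $u\E w$. Here $u\sqsubset v$, since both lie in $E(w)$
and $u<v$. If $u\in S$, then $v\in S$, all three vertices lie in $P_1\cup P_2$, and the
number of lost pairs is zero or two. So $u\notin S$, the lost pair is $(v,w)$, and
$u\sqsubset e$. This is ($\alpha$).

Choose such a triple for each remaining $e$. We now compare the triples of different
cones. From here on, $E$ always refers to the original system.

\medskip\noindent\emph{Case ($\alpha$).}
Replace $a$ by its least ancestor of the same colour. This does not change the new
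pattern. Suppose that two elements $e,e'$ have triples $(a,b,c)$ and $(a,b',c')$ with
the same $a$, where $c$ and $c'$ have the same colour. By (\ref{LOST}) we have $c\ne c'$,
say $c<c'$. Then $b\E c'$ fails because the cones are disjoint, and $c'\E b$ fails
because $b<c'$. So $(a,b,c')$ realizes the new pattern of $(a,b,c)$ in the original
system, a contradiction.

Hence, once the colours of $a$ and $c$ are fixed, different elements $e$ have different
elements $a$. These form an antichain, since none has a proper ancestor of its own
colour. The antichain satisfies the hypotheses of the lemma, and the proper ancestors of
each of its elements have at most $j-1$ colours. Thus ($\alpha$) occurs at most
$q^2N_{j-1}$ times.

\medskip\noindent\emph{Cases ($\beta$) and ($\gamma$).}
Order the triples by their elements $c$. By Ramsey's theorem, there is a bounded $N$
such that among any $N$ of these triples we can find four, $(a_i,b_i,c_i)$ belonging to
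$e_i$ for $1\le i\le4$, with $c_1<c_2<c_3<c_4$ and the following properties.
\begin{itemize}
\item They fall under the same case, and agree in their colours, their edges, their lost
pairs, and in which of their entries lie in $L$.
\item For letters $u,v\in\{a,b,c\}$ and $i\ne l$, the truth of $u_i\E v_l$ and of
$u_i=v_l$ depends only on $u$, $v$ and whether $i<l$.
\end{itemize}
The $b_i$ are distinct, and so are the $c_i$. By the second property, $u_i=v_l$ with
$i\ne l$ is then possible only for $u=v=a$. So every mixed triple $(a_h,b_i,c_l)$ has
three distinct entries. We need two observations.

\begin{enumerate}[label=(\Roman*)]
\item \emph{If $u$ is the first entry of a lost pair, then $u_i\E v_l$ fails for all $v$
and all $i\ne l$. In particular this applies to $u=b$.}

For then $u_i\in S(e_i)$, so the $u_i$ are pairwise incomparable. But an edge
$u_i\E v_l$ with $i\ne l$ would give $u_1,u_2\in E(v_3)$ or $u_2,u_3\in E(v_1)$.

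\item \emph{If $w$ is isolated in the new triple and $u,v\ne w$, we cannot have both
$u_i\E w_l$ for all $i<l$ and $v_i\E w_l$ for all $i>l$.}

Otherwise, by (I), the pairs $(u_i,w_i)$ and $(v_i,w_i)$ are not lost. As $w_i$ becomes
isolated, they are not in $E$. Now $u_1,v_3\in E(w_2)$ are comparable. If
$u_1\sqsubseteq v_3$, then $v_3\E w_1$ gives $u_1\E w_1$. If $v_3\sqsubseteq u_1$, then
$u_1\E w_3$ gives $v_3\E w_3$. Both are impossible.
\end{enumerate}

In case ($\beta$), by (I), the triple $(a_i,b_l,c_i)$ with $i\ne l$ realizes the new
pattern unless $a_i\E b_l$ or $c_i\E b_l$. One of these must therefore hold for $i<l$, and
one for $i>l$. This contradicts (II).

In case ($\gamma$), first let $i<l$. There is no edge between $b_i$ and $c_l$, by (I) and
because $b_i<c_l$. Nor does $c_l\E a_i$ hold. If it did, then $c_2,c_3\in E(a_1)$, so
$c_2\sqsubset c_3\E a_2$ and hence $c_2\E a_2$. By (I) this pair would not be lost,
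although $c_2$ becomes isolated. Since $(a_i,b_i,c_l)$ does not realize the new pattern,
we conclude that
\[
a_i\E c_l\quad\text{for } i<l.
\]
Thus $a_1$ is an ancestor of both $s(c_2)\in S(e_2)$ and $s(c_3)\in S(e_3)$, which forces
$a_1\sqsubset e_2$. So all $a_i$ lie in $L$, and $c_l\E a_i$ never holds.

Now let $i>l$. By (II) there is no edge between $a_i$ and $c_l$. Again $(a_i,b_i,c_l)$ does
not realize the new pattern, so $c_l\E b_i$. In particular $c_1\in E(b_2)\cap E(b_4)$. As
$c_1\in U$, both $b_2$ and $b_4$ lie in $U$, and $E(b_2)\cap L=E(b_4)\cap L$ by
(\ref{SHADOW}). Hence $a_4$ is related to $b_2$ exactly as it is to $b_4$. Moreover, $c_3$
is adjacent to neither $a_4$ nor $b_2$. So $(a_4,b_2,c_3)$ realizes the new pattern, a
contradiction.

We may therefore take $N_j=r+q^2N_{j-1}+N$.
\end{proof}

The \emph{anchor} $p(y)$ of $y$ is the greatest inner element of $E(y)$. If there is none,
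put $p(y)=\bot$, and regard $\bot$ as lying below all elements and on the lower side of
every cut. Thus $E(y)$ consists of the ancestors of $p(y)$, together with $s(y)$ if that is
a leaf. We say that $y$ is \emph{anchored in $U$} if $p(y)\in U$; this implies $y\in U$.

\begin{corollary}\label{CORA}
For every cut $(L,U)$:
\begin{enumerate}[label=(\alph*)]
\item boundedly many inner elements of $U$ have no proper ancestor in $U$;
\item the sets $E(y)\cap L$, for $y$ anchored in $U$, take boundedly many values;
\item the elements of $L$ whose cones meet $U$ lie on boundedly many $\sqsubseteq$-chains.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{DETACH} applies to the elements in (a), and to the maximal ones among those in
(c). In (b), the least element of $E(y)\cap U$ is one of those in (a), and it determines
$E(y)\cap L$ by (\ref{SHADOW}).
\end{proof}

The second operation shortens a thread, in the manner of a crossing-sequence argument. It
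relies on there being only one variable left to inspect the new link.

\begin{lemma}\label{SPLICE}
There are no distinct leaves $x,x'$ on one thread such that $z=s(x)$ and $z'=s(x')$ are
leaves, $x$ and $x'$ have the same colour, $z$ and $z'$ have the same colour, and every
inner element $a$ satisfies
\begin{equation}\label{EITHER}
(a\E x\iff a\E x')\quad\text{or}\quad(a\E z\iff a\E z').
\end{equation}
\end{lemma}
\begin{proof}
Suppose there are, with $x$ before $x'$ on the thread. Give the leaf $z'$ the place of $z$
in the forest, delete the stretch from $z$ to $x'$ inclusive, and put $s(x)=z'$. The new
relation is the restriction of $E$ together with the one pair $(z',x)$. It is acyclic
because $z'<x$. It is smaller because both $(z,x)$ and $(z',x')$ disappear. Heads and tails
are unchanged.

Only sets containing both $x$ and $z'$ change their pattern, and $(x,z')$ now has the old
pattern of $(x,z)$. Consider a triple $(x,z',a)$. If $x\E a$, then $a>x$, and $a$ is
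adjacent to neither of the leaves $z,z'$. The triple then has the old pattern of $(x,z,a)$.

Otherwise none of the four leaves belongs to $E(a)$. If the first alternative of
(\ref{EITHER}) holds, the triple has the old pattern of $(x',z',a)$. This covers the case
in which $a$ is a leaf, since $a\ne z,z'$. If the second alternative holds, the triple has
the old pattern of $(x,z,a)$. We have obtained a smaller reduct, contrary to minimality.
\end{proof}

Define the \emph{position} of $y$ by $\pos(y)=y$ if $y$ is inner, and $\pos(y)=p(y)$ if $y$
is a leaf. Given a cut, call $y$ \emph{high} if $\pos(y)\in U$, and \emph{low} otherwise.
All high elements lie in $U$.

\begin{corollary}\label{CORB}
\begin{enumerate}[label=(\alph*)]
\item Boundedly many elements have any given position.
\item For every cut, there are boundedly many pairs $(y,s(y))$ with exactly one high entry.
\end{enumerate}
\end{corollary}
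\begin{proof}
(a) At most one inner element has a given position. Among the leaves $y$ with a given
anchor, at most $r$ are tails and at most one has $s(y)$ inner. Any two of the others
satisfy the first alternative of (\ref{EITHER}) for all inner $a$. By Lemma~\ref{SPLICE},
there are at most $rq^2$ of them.

(b) Along a thread, steps from low to high alternate with steps from high to low, so it is
enough to count the former. Let $x$ be low and $z=s(x)$ high. Both lie in $U$, so $x$ is a
leaf that is not anchored in $U$. Hence $z$ is a leaf, and being high it is anchored in $U$.

Suppose that two such steps $(x,z)$ and $(x',z')$ have $E(z)\cap L=E(z')\cap L$. Then the
first alternative of (\ref{EITHER}) holds for inner $a\in U$, and the second holds for
$a\in L$. By Lemma~\ref{SPLICE}, the steps differ in their threads or in their colours.
Corollary~\ref{CORA}(b) now gives the bound.
\end{proof}

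The third operation moves a single leaf down the forest.

\begin{lemma}\label{REHANG}
For every cut $(L,U)$, boundedly many elements of $L$ are anchors of inner elements of $U$.
\end{lemma}
\begin{proof}
For each such anchor, choose one inner $y\in U$ that has it. These elements $y$ are high.
By Corollary~\ref{CORB}(b), we may discard boundedly many of them and assume that $s(y)$ is
high too. Since $p(y)\in L$, the element $s(y)$ is then a leaf anchored in $U$, and its
parent is $p(y)$. By Corollary~\ref{CORA}(c), the elements $p(y)$ lie on boundedly many
chains.

The \emph{profile} of $y$ consists of its colour and the set of triples
\[
\bigl(\text{colour of }v,\ \ E(v)\cap L,\ \ \text{which of }v\E y\text{ and }y\E v\text{ hold}\bigr),
\]
where $v$ ranges over the elements anchored in $U$. Note that $y$ itself is not anchored in
$U$. By Corollary~\ref{CORA}(b), there are boundedly many profiles. It is therefore enough
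to rule out three chosen elements $y_1,y_2,y_3$ with the same profile and
$p(y_1)\sqsubset p(y_2)\sqsubset p(y_3)$.

Given these, make the leaf $s(y_3)$ a child of $p(y_2)$. Only $E(y_3)$ changes. It loses the
elements $a$ with $p(y_2)\sqsubset a\sqsubseteq p(y_3)$, and its trace on $L$ becomes that of
$E(y_2)$. Each changed pair $(y_3,a)$ has the old pattern of $(y_2,a)$. For a changed triple
$(y_3,a,v)$ there are three cases.
\begin{itemize}
\item If $v\in L$, the triple has the old pattern of $(y_2,a,v)$.
\item If $v$ is anchored in $U$, equality of profiles gives $v'$ such that the triple has the
old pattern of $(y_2,a,v')$.
\item Otherwise $v\in U$ is adjacent to no $y_i$. Indeed, the only element of $E(y_i)\cap U$
is $s(y_i)$, which is anchored in $U$, and so is every $v'$ with $y_i\E v'$. Choose
$i\in\{1,2\}$ with $y_i\ne v$. The triple has the old pattern of $(y_i,a,v)$.
\end{itemize}
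Again we have a smaller reduct, which is impossible.
\end{proof}

The \emph{graph} of a forest system joins each $y$ to $s(y)$ and to its parent, where these
exist.

\begin{theorem}\label{WIDTH}
The graph of a minimal forest system with at most $r$ threads and $q$ colours has path-width
at most $w(r,q)$, for a computable function $w$.
\end{theorem}
\begin{proof}
We first show that, for every cut, boundedly many low vertices have a high neighbour. The
edges $\{y,s(y)\}$ are covered by Corollary~\ref{CORB}(b). The edges from an inner element to
its parent are covered by Corollary~\ref{CORA}(a).

It remains to consider an edge from a leaf $x$ to its parent $a$, with exactly one high end.
We have $x=s(y)$ and $a=p(y)$ for some $y$. With boundedly many exceptions, $x$ and $y$ are
both high or both low, and then exactly one of $y$ and $a$ is high. This is impossible if $y$
is a leaf, for then $\pos(y)=a=\pos(a)$. So $y$ is inner, $y\in U$ and $a\in L$. The low end
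of the edge is $a$, which has boundedly many possible values by Lemma~\ref{REHANG}.

Now list the vertices by nondecreasing position. An initial segment of this list consists of
the low vertices of some cut (or of nothing), followed by vertices sharing one position. By
Corollary~\ref{CORB}(a), boundedly many of its vertices have a neighbour outside it.
\end{proof}

\subsection{The decision procedures}

\begin{theorem}\label{MAIN}
Truth of $\EA{3}$-sentences in $\HF$ is decidable. In particular, $\HF$-satisfiability is
decidable for map-free nested formulae of width at most three.
\end{theorem}
\begin{proof}
Given $\exists c_1\cdots c_k\forall y_1y_2y_3\,\psi$, compute $\psi'$ by Lemma~\ref{REL}. Put
$r=2k^2$, $q=8^kr2^r(r+1)$ and $w=w(r,q)$.

Consider structures with two binary relations, standing for $s$ and the parent function. The
relation $E$ is definable from these in monadic second-order logic, by means of reflexive
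transitive closure. Let $\Theta$ be a monadic second-order sentence saying that there are sets
$P_1,Q_1,\dots,P_r,Q_r$ for which
\[
E\ \cup\ \bigcup_{j=1}^{r}(P_j\times Q_j)
\]
is acyclic and extensional and, taken as membership, satisfies
$\exists\bar c\,\forall\bar y\,\psi'$.

If $\Theta$ has a finite model, then the given sentence is true in $\HF$, by Lemma~\ref{REL}.
Conversely, suppose that the sentence is true. Then $\forall\bar y\,\psi'(\bar c,\bar y)$ holds
in a membership graph. Universal formulae pass to induced subgraphs, so we may take this graph
irredundant over $\bar c$. Form its coloured forest system and pass to a minimal reduct. By
Lemma~\ref{REDUCT}, the reduct satisfies $\Theta$: let $P_j$ consist of the surviving members of
the $j$-th tail, and $Q_j$ of the surviving elements that $\rho$ sends to that tail. By
Theorem~\ref{WIDTH}, its tree-width is at most $w$.

Thus the sentence is true in $\HF$ if and only if $\Theta$ has a finite model of tree-width at
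most $w$. This is decidable by Courcelle's theorem.
\end{proof}

In the presence of maps, a simpler cut-and-paste argument handles two variables. The map-free
case of the next theorem follows from \cite{BP08}.

\begin{theorem}\label{TWO}
$\HF$-satisfiability is decidable for nested formulae of width at most two, with maps allowed.
\end{theorem}
\begin{proof}
Guess which map variables are equal, and identify those. For each two that remain, use fresh
free variables to name a pair on which they differ. We obtain a formula
$\forall y_1y_2\,\psi(c_1,\dots,c_k,y_1,y_2)$ in which maps are binary relation symbols. As the
original quantifiers are restricted, it is $\HF$-satisfiable exactly when it holds in a
membership graph with additional binary relations. We bound the size of a smallest such model
$X$, which is irredundant over $\bar c$.

List $X$ by nondecreasing rank. For a final segment $U$, let $P(U)$ be the set of elements of $U$
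whose trace on $U$ is empty or is shared with another element of $U$. There are at most
$|U|-|P(U)|/2$ nonempty traces, so $|P(U)|\le2k$ by Lemma~\ref{BONDY}(b). Hence, if $|X|$ exceeds
a computable bound, there are final segments $U\subsetneq U'$ containing the same $c_i$, and a
bijection $u\mapsto u'$ from $P(U)$ to $P(U')$ that preserves atomic types over $\bar c$, emptiness
of traces, and equality of traces.

Delete $U'\setminus U$. For $u\in P(U)$ and $v\notin U'$, replace all relations between $u$ and
$v$ by those that held between $u'$ and $v$. Atomic types of single elements over $\bar c$ are
unchanged, and every pair has the type of an old pair, so the formula still holds. Membership
still respects the order of the list.

Two distinct remaining vertices with the same trace on $U$ both lie in
$P(U)\cup(X\setminus U')$. Replacing each $u\in P(U)$ by $u'$ turns them into distinct old vertices
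with the same trace on $U'$. Those differ on an element outside $U'$, and so do the two given
vertices in the new graph. The new graph is therefore extensional, contradicting the choice of $X$.
\end{proof}

\section{Some undecidable extensions of $\EA{3}$}\label{UNDEC}

We show that Theorem~\ref{MAIN} fails if either a fourth universal quantifier or map variables are
added. Both reductions start from the halting problem for two-counter machines \cite{Min67}.

\begin{definition}
A \emph{machine} has finitely many states, including an initial state $q_0$ and a halting state
$q_f$. It starts in the configuration $(q_0,0,0)$. From $(q,m,m')$ with $q\ne q_f$ it moves to
$(q',m',m+\delta)$. The \emph{instruction} $(q',\delta)$, with $\delta\in\{-1,0,1\}$, is determined
by $q$ and by whether $m=0$. If $m=0$, then $\delta\ne-1$.
\end{definition}

Such a machine attends to its two counters in turn. Any two-counter machine can be put in this form
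by inserting idle steps, so halting is undecidable. We write the $j$-th configuration as
$(q_j,m_j,m_{j+1})$.

We first describe a set $A$ of numerals, using free variables $A,A_0,A_1,A_2,e,o,t,t'$. The
subscripts of the $A_i$ are read modulo 3. For $x,y\in A$, let $x\lhd y$ abbreviate
\[
x\notin y\ \wedge\ y\notin x\ \wedge\ \bigvee_{i}(x\in A_i\wedge y\in A_{i+1}).
\]
Each of the following conditions is a conjunction of map-free formulae (\ref{PRENEX}) of width at
most three.
\begin{enumerate}[label=\textbf{(N\arabic*)}]
\item $o,t,t'\in A$, $e\notin A$, $o\in A_0$, and $o$ is empty. Each $x\in A$ lies in exactly one
$A_i$, satisfies $x\subseteq A\cup\{e\}$, and contains $e$ unless $x=o$.
\item Distinct $x,y\in A$ satisfy $x\in y$, $y\in x$, $x\lhd y$ or $y\lhd x$.
\item For $x,y,y'\in A$: if $x\in y$ or $x\lhd y$, then $x\subseteq y$; and if $x\lhd y$ and
$x\lhd y'$, then $y=y'$.
\item $t'\lhd t$, and $x\subseteq t$ for all $x\in A$.
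\end{enumerate}

\begin{lemma}\label{NUMERALS}
In every solution of (N1)--(N4) in $\V$, the set $A$ consists of distinct elements
$u_0,\dots,u_n$, with $n\ge1$, such that
\begin{equation}\label{UI}
u_0=o=\emptyset,\qquad u_i=\{e\}\cup\{u_j:j\le i-2\}\quad(1\le i\le n).
\end{equation}
Moreover $u_i\in A_i$, $t'=u_{n-1}$, $t=u_n$, and $u_i\lhd u_j$ holds exactly when $j=i+1$.
Every $n\ge1$ arises from a solution in $\HF$.
\end{lemma}
\begin{proof}
By (N2) and (N3), inclusion linearly orders $A$, and $x\subsetneq y$ implies $x\in y$ or $x\lhd y$.
If $x\subsetneq y\subsetneq z$, we cannot have both $x\lhd y$ and $x\lhd z$, so $x\in z$. By
regularity, the order is a well-order. Its least element is $o$ and its greatest is $t$.

Call $y\ne o$ \emph{full} if all its predecessors are members of it. If $z\ne o$ is not full, then
$z$ has an immediate predecessor $x$, and $x\lhd z$. This $x$ is not full: every member of $z$ is $e$
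or a predecessor of $x$, so fullness would give $z\subseteq x$. By induction, every element above a
full element is full. Since $t$ is not full, no element is.

So each element other than $o$ has an immediate predecessor. As there is a greatest element, $A$ is
finite, and the stated description follows. For the last assertion, take $e=\{\emptyset\}$ and define
the $u_i$ by (\ref{UI}).
\end{proof}

\begin{theorem}\label{FOUR}
From a machine one can compute a conjunction $\varphi$ of map-free formulae (\ref{PRENEX}) of width at
most four, such that $\varphi$ is $\HF$-satisfiable if the machine halts, and has no solution in $\V$
otherwise. Hence truth of $\EA{4}$-sentences is undecidable, both in $\HF$ and in $\V$.
\end{theorem}
\begin{proof}
Add free variables $B,d,M_0,M_1,M_2$, and $Q_q$ for each state $q$. The subscripts of the $M_i$ are
read modulo 3. Call the members of $B$ \emph{cells}. Below, $b,b',b''$ range over cells and $x,y$ over
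$A$. Let $\varphi$ consist of (N1)--(N4) and the following conditions.
\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item No cell belongs to $A$, to two of the $M_i$, or to two of the $Q_q$.
\item $e\in b$ and $t'\notin b$. If $x\lhd y$ and $y\in b$, then $x\in b$. If $b\notin Q_{q_f}$, then
$b\subseteq A\cup B\cup\{e\}$.
\item If $o\notin b$, then $b\in M_0$. If $x\lhd y$, $x\in b$, $y\notin b$ and $y\in A_i$, then
$b\in M_i$.
\item $d\in B$, $d\in Q_{q_0}$ and $o\notin d$. If $b\in d$, then $o\notin b$.
\item Let $b\in Q_q$ with $q\ne q_f$. Let $(q',\delta)$ be the instruction of $q$ for a zero counter if
$o\notin b$, and for a nonzero counter if $o\in b$.
\begin{itemize}
\item If $b'\in b$, then $b'\in Q_{q'}$.
\item If $b''\in b'\in b$ and $b\in M_i$, then $b''\in M_{i+\delta}$, and
$x\in b\leftrightarrow x\in b''$ whenever $x\in A_{i+1}$.
\end{itemize}
\end{enumerate}
The last clause quantifies four variables. All the others quantify at most three.

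Take a solution in $\V$, with $A$ as in Lemma~\ref{NUMERALS}. By (C2), each cell has
$b\cap A=\{u_0,\dots,u_{m-1}\}$ for some $m\le n-1$, which we call its \emph{value}. By (C1) and (C3),
$b\in M_i$ exactly when $m\equiv i\pmod3$.

In (C5), let $b$ and $b''$ have values $m$ and $m''$. If $m''\ge m+2$, the two cells differ on
$u_{m+1}$. If $m''\le m-2$, they differ on $u_{m-2}$. Either element lies in $A_{i+1}$, so
$|m''-m|\le1$. Since $m''\equiv m+\delta\pmod3$, we get $m''=m+\delta$.

Every cell $b\notin Q_{q_f}$ has a cell as a member. Otherwise, if $m$ is its value, extensionality gives
\[
b=\{e\}\cup\{u_0,\dots,u_{m-1}\}=u_{m+1}\in A,
\]
contrary to (C1). If the machine does not halt, we can therefore choose cells
$d=b_0\ni b_1\ni b_2\ni\cdots$ inductively, where by (C4) and (C5) the cell $b_j$ lies in $Q_{q_j}$ and
has value $m_j$. This contradicts regularity.

Conversely, suppose that the machine halts at step $T$. Choose $n$ greater than all counter values, and a
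corresponding solution of (N1)--(N4) in $\HF$. Put
\[
b_T=u_{m_T+1}\cup\{A\},\qquad b_j=u_{m_j+1}\cup\{b_{j+1}\}\quad(j<T).
\]
These sets have distinct ranks, all greater than $\rank A$. Let $B=\{b_0,\dots,b_T\}$, $d=b_0$,
$Q_q=\{b_j:q_j=q\}$ and $M_i=\{b_j:m_j\equiv i\pmod 3\}$. Then $b_j$ has value $m_j$, and the only
memberships between cells are $b_{j+1}\in b_j$. So (C1)--(C5) hold.
\end{proof}

\begin{corollary}
Provability of $\EA{n}$-sentences in ZF without the axiom of infinity is decidable if and only if
$n\le3$.
\end{corollary}
\begin{proof}
This theory holds in $\HF$. By Lemma~\ref{REL}, an $\EA{n}$-sentence true in $\HF$ is true in all its
models. So provability coincides with truth in $\HF$, and Theorems~\ref{MAIN} and~\ref{FOUR} apply.
\end{proof}

For maps we use the Zermelo numerals, which also underlie the Peano system used in \cite{CL12}.

\begin{theorem}\label{MAPS}
For nested formulae of width three with maps, satisfiability is undecidable, both in $\HF$ and in $\V$.
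\end{theorem}
\begin{proof}
Let $z_0=\emptyset$ and $z_{i+1}=\{z_i\}$. By regularity, the conditions
\[
(\forall x\in N)(\forall y\in x)(\forall z\in x)(y\in N\wedge y=z),\qquad
t\in N,\qquad(\forall x\in N)(t\notin x)
\]
say that $N=\{z_0,\dots,z_n\}$ and $t=z_n$ for some $n$. Take a map variable $R_q$ for each state of a
machine. Require that $o$ is empty and that $[o,o]\in R_{q_0}$. For each $q\ne q_f$ and each of its two
instructions $(q',\delta)$, add
\[
(\forall x'\in N)(\forall[x,y]\in R_q)
\bigl(x\ne t\wedge(\tau\wedge\theta\rightarrow[y,x']\in R_{q'})\bigr).
\]
Here $\tau$ is $x=o$ for the zero instruction and $x\ne o$ for the other, and $\theta$ is $x'\in x$, $x'=x$
or $x\in x'$ according as $\delta$ is $-1$, $0$ or $1$.

In any solution, induction shows that each configuration $(q,m,m')$ of the run has $m,m'\le n$ and
$[z_m,z_{m'}]\in R_q$. Conversely, if all counter values stay below some $n$, the configurations of the run
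give a solution in $\HF$. So the formula is satisfiable, in either sense, exactly when the counters stay
bounded. A test for this would decide halting: an unbounded run does not halt, and a bounded run can be
simulated until it halts or repeats a configuration.
\end{proof}

\section{Conclusions and plans for future work}\label{CONC}

Over the hereditarily finite sets, we have determined how many universally quantified variables can be
allowed once nesting is permitted. The answer is three for membership and equality alone, and two when
maps are present. The first bound rests on Theorem~\ref{WIDTH}, which shows that constraints on triples
can always be met with a membership relation definable in a graph of bounded path-width.

Over the full cumulative hierarchy, $\EA{2}$ is decidable \cite{BP06} and $\EA{4}$ is undecidable by
Theorem~\ref{FOUR}. We do not settle $\EA{3}$ there: our procedure decides only whether hereditarily finite
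witnesses exist. Finiteness is used to obtain an irredundant model and a minimal reduct, and both steps
would need substitutes for sentences that force infinite sets.

The complexity of $\EA{3}$ over $\HF$ also remains to be determined. We have made no attempt to optimize the
bound in Theorem~\ref{WIDTH}. A direct automaton construction on path decompositions would be a natural
replacement for the appeal to monadic second-order logic.

\begin{thebibliography}{99}

\bibitem{BP06} D.~Bell\`e and F.~Parlamento. Truth in $V$ for
$\exists^*\forall\forall$-sentences is decidable. \emph{J. Symbolic Logic} 71(4):1200--1222, 2006.

\bibitem{BP08} D.~Bell\`e and F.~Parlamento. Decidability of
$\exists^*\forall\forall$-sentences in HF. \emph{Notre Dame J. Formal Logic} 49(1):55--64, 2008.

\bibitem{Bon72} J.~A.~Bondy. Induced subsets. \emph{J. Combin. Theory Ser. B} 12:201--202, 1972.

\bibitem{BFOS81} M.~Breban, A.~Ferro, E.~G.~Omodeo and J.~T.~Schwartz. Decision procedures for
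elementary sublanguages of set theory. II. Formulas involving restricted quantifiers, together with
ordinal, integer, map, and domain notions. \emph{Comm. Pure Appl. Math.} 34:177--195, 1981.

\bibitem{CL12} D.~Cantone and C.~Longo. A decidable quantified fragment of set theory with ordered
pairs and some undecidable extensions. In \emph{Proc. GandALF 2012}, EPTCS. arXiv:1210.2461.

\bibitem{COP01} D.~Cantone, E.~G.~Omodeo and A.~Policriti. \emph{Set Theory for Computing}.
Springer, 2001.

\bibitem{Cou90} B.~Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of
finite graphs. \emph{Inform. and Comput.} 85:12--75, 1990.

\bibitem{CE12} B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order
Logic}. Cambridge University Press, 2012.

\bibitem{FOS80} A.~Ferro, E.~G.~Omodeo and J.~T.~Schwartz. Decision procedures for elementary
sublanguages of set theory. I. Multi-level syllogistic and some extensions.
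\emph{Comm. Pure Appl. Math.} 33:599--608, 1980.

\bibitem{Min67} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{OPP96} E.~G.~Omodeo, F.~Parlamento and A.~Policriti. Decidability of
$\exists^*\forall$-sentences in membership theories. \emph{Math. Logic Quart.} 42:41--58, 1996.

\bibitem{OP10} E.~G.~Omodeo and A.~Policriti. The Bernays--Sch\"onfinkel--Ramsey class for set
theory: semidecidability. \emph{J. Symbolic Logic} 75(2):459--480, 2010.

\bibitem{OP12} E.~G.~Omodeo and A.~Policriti. The Bernays--Sch\"onfinkel--Ramsey class for set
theory: decidability. \emph{J. Symbolic Logic} 77(3):896--918, 2012.

\bibitem{PP88} F.~Parlamento and A.~Policriti. The logically simplest form of the infinity axiom.
\emph{Proc. Amer. Math. Soc.} 103:274--276, 1988.

\bibitem{PP93} F.~Parlamento and A.~Policriti. Undecidability results for restricted universally
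quantified formulae of set theory. \emph{Comm. Pure Appl. Math.} 46:57--73, 1993.

\bibitem{PPR97} F.~Parlamento, A.~Policriti and K.~P.~S.~B.~Rao. Witnessing differences without
redundancies. \emph{Proc. Amer. Math. Soc.} 125:587--594, 1997.

\bibitem{Ram30} F.~P.~Ramsey. On a problem of formal logic. \emph{Proc. London Math. Soc.} (2)
30:264--286, 1930.

\end{thebibliography}
\end{document}
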